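# Symbolic Functional Decomposition: Faster Algorithms and Matching Conditional Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Functional decomposition asks whether a Boolean function, given by an ordered binary decision diagram (OBDD) $D$, can be obtained by applying a given $m$-gate circuit to $k$ factor functions. The factors must come from a class of width-$p$ OBDDs described by a second-order finite automaton $\mathcal A$. De Oliveira Oliveira and Van den Broeck solved this problem in time $2^{p^{O(2^m)}}|\mathcal A|^k|D|$.

We solve it in time $N^{N+O(1)}|\mathcal A|^k|D|+O(2^km)$, where $N=p^k$, and prove that the exponent $N$ is conditionally optimal. Under the Strong Exponential Time Hypothesis, it cannot be lowered to $(1-\varepsilon)N$ for any fixed $k\ge2$. Under the Exponential Time Hypothesis (ETH), it cannot be lowered to $o(N)$ for any fixed $k\ge 2$ or any fixed $p\ge9$. These lower bounds hold even when the circuit is a conjunction and all OBDDs of width at most $p$ are allowed as factors. For functional reconfiguration, where intermediate functions must have width at most $w$, we reduce the factor $2^{O(mw^2\log w)}$ in the running time to $2^{O(mw^2)}$, which is optimal under ETH.

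## 1 Introduction

A large system is easier to understand, verify and reuse when it is assembled from small components. For a system whose behaviour is a Boolean function $f$, this suggests searching for an identity $f=g(f_1,\dots,f_k)$ in which each factor $f_j$ is simple. Such questions go back at least to the structure theory of sequential machines [4].

De Oliveira Oliveira and Van den Broeck [1] gave a symbolic formulation of this search. Functions are represented by OBDDs [3], the combining function $g$ by a circuit, and the admissible factors by a second-order finite automaton [2]. They also introduced *functional reconfiguration*, in which the function computed at every gate must be simple too. They showed that both problems can be solved in time linear in the size of the input OBDD once the other parameters are fixed.

Their dependence on the parameters is a tower of exponentials, and no lower bound accompanies it. In this work we determine the right dependence, assuming the Exponential Time Hypothesis (ETH) and its strong version (SETH).

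### 1.1 Our Results

The central problem is the following. Formal definitions are given in Sections 2 and 3.

> **Problem name:** FunctionalDecomposition
> **Given:** An OBDD $D$, a circuit $C$ with $k$ inputs and $m$ gates, and a second-order finite automaton $\mathcal A$ over layers of width $p$.
> **Parameters:** $k,p,m,|\mathcal A|$.
> **Question:** Do there exist $f_1,\dots,f_k\in\mathcal F(\mathcal A)$ with $f_D=F_C(f_1,\dots,f_k)$?

Throughout, $p\ge2$ and $N=p^k$. The main theorem of [1] gives running times $\tau\cdot|\mathcal A|^k|D|$, where $\tau$ is any of

$$2^{p^{O(2^d)}},\qquad 2^{p^{O(2^m)}},\qquad 2^{p^{2^{O(2^k/k)}}},$$

and $d$ is the depth of $C$. Our first theorem removes the circuit from the exponent.

**Theorem 1.** *Let $w\ge2$ be an upper bound on the width of $D$. FunctionalDecomposition can be solved in time*

$$\min\{N^N,\ 2^{N+2kpw}\}\cdot N^{O(1)}\cdot|\mathcal A|^k\cdot|D|+O(2^km).$$

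Since $k\le 2^d$, the factor $N^N=2^{kp^k\log p}$ is within all three earlier bounds. For $d=\log k+O(1)$, the gain is in the constant of the top exponent. For deep circuits, and in terms of $k$ and $p$ alone, a triply or quadruply exponential bound becomes doubly exponential.

The bound $N^N$ comes from a direct product construction. Our main technical result says that this construction is essentially the best possible, even in the following special case, where no class of functions is specified.

> **Problem name:** ConjunctiveDecomposition
> **Given:** An OBDD $D$ and numbers $k,p$.
> **Parameters:** $k,p$.
> **Question:** Do there exist OBDDs $D_1,\dots,D_k$ of width at most $p$ with $f_D=f_{D_1}\wedge\dots\wedge f_{D_k}$?

**Theorem 2.** *Let $\theta_p=(1-8/p)^2$ and $\varepsilon>0$. ConjunctiveDecomposition cannot be solved in time*

1. *$N^{(1-\varepsilon)N}|D|^{O(1)}$ for any fixed $k\ge2$, assuming SETH;*
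2. *$N^{(\theta_p-\varepsilon)N}|D|^{O(1)}$ for any fixed $p\ge9$, assuming SETH;*
3. *$N^{o(N)}|D|^{O(1)}$ for any fixed $k\ge2$ or any fixed $p\ge9$, assuming ETH.*

*The same holds for FunctionalDecomposition, even if an additional factor $|\mathcal A|^{O(k)}$ is allowed.*

The remaining factor $|\mathcal A|^k$ is optimal as well, by an adaptation of an argument of Pătraşcu and Williams [12].

**Proposition 3.** *Assuming SETH, for no fixed $k\ge2$ and $\varepsilon>0$ can FunctionalDecomposition be solved in time $O(|\mathcal A|^{k-\varepsilon})\cdot|D|^{O(1)}$, even if $p=2$.*

Finally, the main technical theorem of [1] solves FunctionalReconfiguration (Section 4) in time $2^{O(mw^2\log w)}|\mathcal A|^k|D|$, where $w$ bounds the width of the function at each gate. We obtain the optimal order of this exponent.

**Theorem 4.** *FunctionalReconfiguration can be solved in time $2^{O(mw^2)}|\mathcal A|^k|D|$. Assuming ETH, it cannot be solved in time $2^{o(mw^2)}|\mathcal A|^{O(k)}|D|^{O(1)}$, neither for $m=3$ nor for $w=6$.*

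The algorithms appear in Section 4. Theorem 2 is proved in Section 5, and the other two lower bounds in Appendix A.

## 2 Preliminaries

### 2.1 Basics

We write $[n]=\{1,\dots,n\}$ and $\langle p\rangle=\{0,\dots,p-1\}$. Logarithms have base 2. Algorithms are deterministic and run on a random access machine with unit-cost table access.

We use the hypotheses of [7] in the following form, where $\nu$ is the number of variables. ETH says that 3-SAT has no $2^{o(\nu)}$-time algorithm. SETH says that for each $\delta>0$ there is a $c$ such that $c$-SAT has no $O(2^{(1-\delta)\nu})$-time algorithm.

### 2.2 Boolean Circuits

A circuit consists of $k$ input gates, NOT gates, and binary AND and OR gates. Exactly one gate, the output, feeds no other gate. The number $m$ counts all gates. We write $F_C:\{0,1\}^k\to\{0,1\}$ for the function computed by $C$, and apply it to functions pointwise.

## 3 Diagrams and Function Classes

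### 3.1 Ordered Binary Decision Diagrams

We use the conventions of [1]. A *$p$-layer* is a set of arcs $B\subseteq\langle p\rangle\times\{0,1\}\times\langle p\rangle$. Its domain and image are the sets of first and last entries of its arcs. An OBDD of length $n$ and width at most $p$ is a sequence $D=B_1\cdots B_n$ of $p$-layers such that:

1. the domain of $B_1$ is $\{0\}$;
2. the image of $B_i$ is the domain of $B_{i+1}$;
3. in each layer, each state of the domain has exactly one outgoing arc for each letter.

A word $u\in\{0,1\}^i$ leads from $0$ to a state $D(u)$ at *level* $i$. For $|u|=n$ we put $f_D(u)=1$ if $D(u)\ne0$, and $f_D(u)=0$ otherwise. The size $|D|$ is the total number of states over all levels.

An OBDD is *minimal* if any two states at the same level are distinguished by some suffix. The minimal OBDD of a function has minimum width and can be computed from $D$ in time $O(|D|)$ [3, 6]. We name its states by initial segments of the integers, except that the last level uses $0$ for rejection and $1$ for acceptance.

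Our reductions describe OBDDs by *machines*. A machine has a set $S$ of at least two states, a start state, one accepting state, and a sequence of *steps*. A step consists of two maps $S\to S$, one for each letter. To obtain an OBDD of width at most $|S|$, number the states so that the start state is $0$ and delete unreachable states at each level. Then append a layer that, on both letters, sends the accepting state to $1$ and all other states to $0$. The extra input letter is irrelevant, and we omit it when writing words.

### 3.2 Second-Order Finite Automata

A *second-order finite automaton* $\mathcal A$ is a possibly nondeterministic finite automaton over the alphabet of $p$-layers that accepts only OBDDs. The class $\mathcal F(\mathcal A)$ consists of the functions computed by these OBDDs. The size $|\mathcal A|$ counts states and transitions.

At most $(p^2+1)^p$ layers satisfy Condition 3. All OBDDs of width at most $p$ are accepted by an automaton $\mathcal A(p)$ that remembers the image of the last layer read [1]. Its size is $p^{O(p)}$, so

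$$|\mathcal A(p)|^k=N^{O(p)}.\tag{1}$$

## 4 Functional Decomposition and Reconfiguration

Given $C$ and $f_1,\dots,f_k$, each gate of $C$ computes a Boolean combination of the $f_j$. The *reconfiguration width* is the largest width of the minimal OBDD of one of these combinations [1].

> **Problem name:** FunctionalReconfiguration
> **Given:** An instance of FunctionalDecomposition and a number $w>p$.
> **Parameters:** $k,w,m,|\mathcal A|$.
> **Question:** Does the instance have a solution of reconfiguration width at most $w$?

### 4.1 Profiles

The proof in [1] guesses an OBDD for every gate and compares canonical forms. We instead record which states are reached simultaneously.

**Definition 5.** Let $D_1,\dots,D_r,E$ be OBDDs of length $n$. Their *profile* at level $i$ is

$$\pi_i=\{((D_1(u),\dots,D_r(u)),E(u)):u\in\{0,1\}^i\}.$$

The profile $\pi_0$ consists of the all-zero pair. The profile $\pi_i$ is obtained by applying the $i$-th layers to every pair of $\pi_{i-1}$, once for each letter.

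Let $g:\{0,1\}^r\to\{0,1\}$. Call $\pi_n$ *correct for $g$* if $[q\ne0]=g([v_1\ne0],\dots,[v_r\ne0])$ for all $(v,q)\in\pi_n$, where brackets denote truth values. Then $f_E=g(f_{D_1},\dots,f_{D_r})$ if and only if $\pi_n$ is correct for $g$.

Let $\Pi(g,p,w)$ be the set of partial maps $\pi$ from $\langle p\rangle^r$ to $\langle w\rangle$ with the following property. There are maps $\chi_{j,t}:\langle p\rangle\to\{0,1\}$, for $j\in[r]$ and $t\in[w-1]$, such that two tuples in the domain of $\pi$ have the same image exactly when they have the same *signature*. The signature of $v$ is

$$\bigl(g(\chi_{1,t}(v_1),\dots,\chi_{r,t}(v_r))\bigr)_{t\in[w-1]}.$$

**Lemma 6.** *Let $2\le w\le p^r$.*

1. *Suppose that the $D_j$ have width at most $p$, that $E$ is minimal of width at most $w$, and that $f_E=g(f_{D_1},\dots,f_{D_r})$. Then all their profiles belong to $\Pi(g,p,w)$.*
2. *The set $\Pi(g,p,w)$ has at most $2^{p^r+2rpw}$ elements. Given the table of $g$, it can be listed in time $2^{p^r+2rpw}p^{O(r)}$.*

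*Proof.* Fix a level. As observed by Moore [5], $w-1$ suffixes $z_1,\dots,z_{w-1}$ suffice to distinguish all states of $E$ at this level. Indeed, while two states remain undistinguished, one more suffix increases the number of classes.

Let $\chi_{j,t}(s)=1$ exactly when $s$ is a state of $D_j$ at this level from which $z_t$ is accepted. The signature of $(D_1(u),\dots,D_r(u))$ is then $(f_E(uz_t))_t$. This vector determines $E(u)$ and is determined by it, which proves Item 1.

For Item 2, a member of $\Pi(g,p,w)$ is specified by its domain, the maps $\chi_{j,t}$, and the names given to at most $w$ signatures. These can be chosen in at most $2^{p^r}$, $2^{rpw}$ and $w^w\le2^{rpw}$ ways, respectively. Enumerating these choices lists the set. ∎

### 4.2 The Algorithms

*Proof of Theorem 1.* Tabulate $F_C$ in time $O(2^km)$ and minimize $D$. Running $k$ factors in parallel gives an OBDD of width at most $N$. So we reject if the width of $D$ exceeds $N$, and otherwise we may assume $w\le N$.

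Let $\Pi$ be either the set of all partial maps from $\langle p\rangle^k$ to $\langle w\rangle$, or the set $\Pi(F_C,p,w)$. The first has at most $(N+1)^N\le 3N^N$ elements and the second at most $2^{N+2kpw}$. We use the one with the smaller bound.

A *configuration* consists of $k$ states of $\mathcal A$ and a member $\pi$ of $\Pi$. At level $0$, the states are initial and $\pi=\pi_0$. To pass to the next level, choose a transition of $\mathcal A$ out of each of the $k$ states. The layer on the $j$-th transition must satisfy Condition 3, and its domain must be the set of states that $\pi$ records for the $j$-th factor. Update $\pi$ using these layers and the next layer of $D$, and keep the result if it belongs to $\Pi$. Accept if some configuration reached at the last level has $k$ final states and a profile that is correct for $F_C$.

An accepting sequence of configurations spells $k$ OBDDs accepted by $\mathcal A$, together with their true profiles. It therefore gives a solution. Conversely, by Lemma 6, every solution gives an accepting sequence.

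At each level we examine at most $|\Pi|\cdot|\mathcal A|^k$ combinations of a profile and a tuple of transitions. Each takes time $N^{O(1)}$ when profiles are stored in a trie. There are at most $|D|$ levels. ∎

*Proof of the upper bound in Theorem 4.* Minimize $D$ and reject if its width exceeds $w$. We guess, layer by layer, an OBDD of width at most $w$ for each gate. The OBDDs of the input gates are read by copies of $\mathcal A$.

For each other gate, with operation $g$, we keep the profile relating the OBDDs of its arguments to its own OBDD, and require it to lie in $\Pi(g,w,w)$. One further profile, with $g$ the identity, relates the output gate to $D$. Layers are checked and profiles are updated as above. At the end, all $k$ automaton states must be final and all profiles must be correct.

If the search succeeds, each guessed OBDD computes the function at its gate. Hence we have a solution of reconfiguration width at most $w$. Conversely, given such a solution, choose the minimal OBDD at every non-input gate. By Lemma 6, the search succeeds.

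Every operation has arity at most 2, so each of the at most $m$ profiles ranges over at most $2^{5w^2}$ values. At each level there are at most $|\mathcal A|^k(w^2+1)^{wm}$ choices of transitions and layers. The time bound follows. ∎

## 5 Proof of Theorem 2

Any $k$ factors of width $p$ send each prefix to a cell of the board $\langle p\rangle^k$. We use this board as a memory that holds a permutation of a large share of its cells. The difficulty is that the factors are unrestricted, so the target function alone must force them to maintain this memory.

We first define a small language of constraints on the board and compile it into OBDDs. We then express satisfiability in this language.

### 5.1 Programs and Placements

Fix $k\ge2$ and $p\ge9$. A *cell* is an element of $\langle p\rangle^k$. We write it as $(x,\mu,y)$, where $x$ and $y$ are the first and last coordinates and $\mu\in M=\langle p\rangle^{k-2}$. If $k=2$, then $M$ has one element. We write $\mathbf0$ for the zero element of $M$.

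A *box* is a product of $k$ subsets of $\langle p\rangle$, called its *sides*. The *hull* of a set of cells is the smallest box containing it. We use the following sets of cells.

- The *frame* is $\Phi=H\cup H'$, where $H=\{x=0\}$ and $H'=\{y=0\}$.
- The *work area* is the box of cells with $x,y\notin\{0,6,7\}$.
- For $Z\subseteq\{1,\dots,5\}$, the set $\mathrm{Str}(Z)$ consists of the cells with $x\in Z$ or $y\in Z$.

A *program* is a sequence of the following instructions, the last of which is a $\mathsf{clear}$.

- $\mathsf{put}(T,K)$. Here $T$ is a set of fresh *tokens* and $K$ is a nonempty box in the work area. The tokens become *live*, and $K$ is their *home*.
- $\mathsf{test}(S)$. Here $S$ is a nonempty set of live tokens.
- $\mathsf{clear}(Z)$. The home of each live token must be either contained in $\mathrm{Str}(Z)$ or disjoint from it. Tokens of the first kind *die*.

A *placement* $\phi$ assigns one cell to each token. It is *valid* if the following hold.

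- **(V1)** Every token lies in its home, and tokens that are live at the same time lie in different cells.
- **(V2)** At each $\mathsf{put}(T,K)$, no live token outside $T$ lies in $K$.
- **(V3)** At each $\mathsf{test}(S)$, no live token outside $S$ lies in the hull of $\phi(S)$.

**Theorem 7.** *Given a program, one can construct an OBDD $D$, in time polynomial in $N$ and the size of the program, with the following property. The function $f_D$ is a conjunction of $k$ OBDDs of width at most $p$ if and only if the program has a valid placement.*

The proof occupies the next three subsections.

### 5.2 The Target Diagram

We describe $D$ by a machine whose states we call *labels*. The labels are the cells, the tokens, and two symbols $\top$ and $\bot$. The start label is the all-zero cell and the accepting label is $\top$. We write $\mathrm{lab}(u)$ for the label reached by a prefix $u$. Maps may be defined arbitrarily on unreachable labels.

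**Prologue.** For each $j\in[k]$ there are $p-1$ steps in which letter 0 is the identity and letter 1 adds one, modulo $p$, to coordinate $j$. After these steps every cell is reached, and we call this level the *grid level*. One *projection step* follows. Its letter 0 maps $(x,\mu,y)$ to $(0,\mu,y)$, and its letter 1 maps $(x,\mu,y)$ to $(x,\mu,0)$.

From now on, the only reachable labels are frame cells, live tokens, $\top$ and $\bot$.

**Basic steps.** In the following two kinds of step, letter 0 is the identity.

- In $\mathsf{create}(t)$, letter 1 sends the cells of $H'$ to the token $t$, and all other labels to $\bot$.
- In $\mathsf{check}(S)$, letter 1 sends the labels in $S$ to $\top$, and all other labels to $\bot$.

**Translation of $\mathsf{put}$ and $\mathsf{test}$.** For a box $K=X\times M'\times Y$, let

$$K^+=(X\cup\{0\})\times M'\times(Y\cup\{0\}).$$

The instruction $\mathsf{put}(T,K)$ becomes $\mathsf{create}(t)$ for each $t\in T$, followed by $\mathsf{check}(T\cup(K^+\cap\Phi))$. The instruction $\mathsf{test}(S)$ becomes $\mathsf{check}(S)$.

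**Translation of $\mathsf{clear}$.** The instruction $\mathsf{clear}(Z)$ becomes an *audit* followed by two *erasing steps*. The audit performs $\mathsf{check}(S)$ for the following sets $S$:

- every singleton consisting of a frame cell or a live token;
- the sets $\{e\in H:e_j=a\}$ and $\{e\in H:e_j\ne a\}$, for all $j\in[k]$ and $a\in\langle p\rangle$;
- the corresponding sets with $H'$ in place of $H$.

In particular, $H$ and $H'$ are checked.

Let $\kappa_Z$ replace the values in $Z$ by 7 and fix all other values. Let $\kappa$ replace every nonzero value by 7. The erasing steps act on a frame cell $(x,\mu,y)$ as follows.

| | letter 0 | letter 1 |
|---|---|---|
| first step | $(\kappa_Z(x),\mu,y)$ | $(x,\mu,\kappa(y))$ |
| second step | $(x,\mu,\kappa_Z(y))$ | $(\kappa(x),\mu,y)$ |

These maps send the frame into itself. On all other labels, in both steps, letter 0 sends the dying tokens to $\bot$ and fixes the rest, while letter 1 sends everything to $\bot$.

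This completes the construction, which takes polynomial time. We record three properties of the erasing steps:

- the word $01$ fixes every label in $H$;
- the word $10$ fixes every label in $H'$;
- the word $00$ fixes $\top$, $\bot$, the surviving tokens, and the frame cells outside $\mathrm{Str}(Z)$.

A *round* is a maximal sequence of consecutive basic steps. Every round ends with an audit. A level is *regular* if it lies between the start of a round and the start of that round's audit, both included.

### 5.3 From Placements to Factors

**Lemma 8.** *If the program has a valid placement $\phi$, then $f_D$ is a conjunction of $k$ OBDDs of width at most $p$.*

*Proof.* We build $k$ machines with state set $\langle p\rangle$, start state 0 and accepting state 6. Let $\mathrm{pos}(u)$ be the cell formed by their states after reading $u$. Let $\mathbf6=(6,\dots,6)$. Let $W$ be the set of cells other than $\mathbf6$ that belong to neither the frame nor the work area.

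We maintain the following invariant after the prologue, after each basic step, and after each pair of erasing steps.

| $\mathrm{lab}(u)$ | $\mathrm{pos}(u)$ |
|---|---|
| a frame cell $e$ | $e$ |
| a token $t$ | $\phi(t)$ |
| $\top$ | $\mathbf6$ |
| $\bot$ | some cell of $W$ |

At the last level, the invariant says that all machines accept exactly when $D$ accepts.

The maps of the prologue act coordinatewise, so the machines copy them. In all basic steps, letter 0 is the identity.

For letter 1 of $\mathsf{create}(t)$, let $e=\phi(t)$. Machine $j<k$ sends every state to $e_j$. Machine $k$ sends 0 to $e_k$ and every other state to 7. Words with a label in $H'$ arrive at $e$. All other words arrive at $(e_1,\dots,e_{k-1},7)\in W$.

For $\mathsf{check}(S)$, there is a box that avoids $W\cup\{\mathbf6\}$ and contains exactly those frame cells and live tokens that belong to $S$:

- for $\mathsf{put}(T,K)$, take $K^+$ and use (V1) and (V2);
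- for $\mathsf{test}(S)$, take the hull of $\phi(S)$, which lies in the work area, and use (V3);
- in an audit, take $S$ itself if it consists of frame cells, and otherwise the cell of its single token.

On letter 1, machine $j$ sends the $j$-th side of this box to 6 and all other states to 7. Words with a label in $S$ arrive at $\mathbf6$. All others arrive in $\{6,7\}^k\setminus\{\mathbf6\}\subseteq W$.

In the erasing steps, the machines apply the coordinatewise maps of Section 5.2 to all cells. Words on the frame follow their labels. Words outside the frame stay outside it, since no nonzero value becomes zero. If such a word reads a 1 in either step, or is labelled by a dying token, it ends with a 7 in its first or last coordinate, and so it ends in $W$. Under $00$, the cell $\mathbf6$ and the cells of surviving tokens are fixed. A cell of $W$ is either fixed or acquires a 7 in an end coordinate. The invariant is preserved. ∎

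### 5.4 From Factors to Placements

Now suppose that $f_D=f_{D_1}\wedge\dots\wedge f_{D_k}$ for arbitrary OBDDs $D_j$ of width at most $p$. Put $\mathrm{pos}(u)=(D_1(u),\dots,D_k(u))$.

We say that a box $J$ *cuts out* a set $S$ of labels at level $i$ if

$$\mathrm{lab}(u)\in S\iff\mathrm{pos}(u)\in J\qquad\text{for all }u\in\{0,1\}^i.$$

For any fixed suffix $z$, the tuples of states from which all factors accept $z$ form a box. Taking a suffix with a single 1, placed at a check, gives the first of the following facts. The singleton checks of the audit then give the second.

- **(A)** At any level of a round, every set that is checked later in that round is cut out by a box.
- **(B)** At a regular level, if $\mathrm{pos}(u)=\mathrm{pos}(u')$ and $\mathrm{lab}(u)$ is a frame cell or a token, then $\mathrm{lab}(u')=\mathrm{lab}(u)$.

A family $(u_e)_{e\in E}$ of words of equal length, indexed by cells, is *aligned* if $\mathrm{lab}(u_e)=e$ for all $e\in E$, and $e_j=e'_j$ implies $D_j(u_e)=D_j(u_{e'})$. By determinism, appending a common suffix that fixes the labels in $E$ preserves alignment.

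**Lemma 9.** *After renumbering the factors, there are aligned families indexed by $H$ and by $H'$ at every regular level.*

*Proof.* At the grid level, choose a word $u_e$ with label $e$ for every cell $e$. Call a set of the form $\{e:e_j=a\}$ a *slab* of direction $j$.

Every slab, and the complement of every slab, is cut out by a box at the grid level. To see this for $j\ge2$, use the suffix that reads 0 in the projection step and has its only 1 at the appropriate check of the first audit. For $j=1$, read 1 in the projection step and use a check of a subset of $H'$.

Any two cells are separated by a slab. Hence $e\mapsto\mathrm{pos}(u_e)$ is injective, and so it is a permutation of $\langle p\rangle^k$. It maps a slab and its complement to two boxes $J,J'$ that partition the board. Being disjoint, these boxes have disjoint sides in some coordinate $j'$. Every cell whose coordinate $j'$ lies in that side of $J$ is outside $J'$, and hence inside $J$. Since $|J|=p^{k-1}$, this side has one element. Thus $J$ is a slab.

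Two different slabs are disjoint exactly when they have the same direction. The permutation therefore permutes the directions, and we renumber the factors so that it preserves them. The family $(u_e)$ is now aligned.

Extend the words indexed by $H$ by 0 in the projection step, by zeros within rounds, and by $01$ in erasing steps. Extend those indexed by $H'$ by 1 in the projection step, by zeros within rounds, and by $10$ in erasing steps. These suffixes fix the respective labels. ∎

**Lemma 10.** *The states of the factors at the regular levels can be renamed so that the following hold.*

1. *At every regular level, each frame cell $e$ is the label of some word, and all words with label $e$ have position $e$.*
2. *Between consecutive regular levels of a round, letter 0 fixes every state of every factor.*

*Proof.* Fix a regular level and aligned families $(u_e)_{e\in H}$ and $(u'_e)_{e\in H'}$. There are maps $\alpha_j,\alpha'_j$ with $D_j(u_e)=\alpha_j(e_j)$ and $D_j(u'_e)=\alpha'_j(e_j)$. The maps $\alpha_1$ and $\alpha'_k$ are defined only at 0. All the others are injective by (B), so they are permutations of $\langle p\rangle$.

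For $\mu=(\mu_2,\dots,\mu_{k-1})\in M$, consider the tuple

$$(\alpha_1(0),\alpha_2(\mu_2),\dots,\alpha_{k-1}(\mu_{k-1}),\alpha'_k(0)).$$

It is the position of $u_{(0,\mu,y)}$ for some $y$. It is also the position of $u'_{(x,\mu',0)}$ for some $x$ and $\mu'$. By (B), we have $x=y=0$ and $\mu'=\mu$. Hence $\alpha_j$ and $\alpha'_j$ agree wherever both are defined. Rename the states so that these maps become identities. Now every frame cell $e$ is the position of a word with label $e$.

Let $u$ be any word with a label in $H$, and let $\mathrm{pos}(u)=(x,\mu,y)$. By (A), some box cuts out $H$. It contains $(x,\mu,y)$ and $(0,\mu,0)$, so it contains the frame cell $(x,\mu,0)$. That cell must belong to $H$, so $x=0$. Thus $\mathrm{pos}(u)$ is a frame cell, and (B) gives $\mathrm{pos}(u)=\mathrm{lab}(u)$. The argument for $H'$ is symmetric. This proves Item 1.

Every value occurs in every coordinate of some frame cell, and within a round letter 0 fixes all frame labels. So Item 2 follows from Item 1. ∎

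**Lemma 11.** *The program has a valid placement.*

*Proof.* For each token $t$, choose a word that has label $t$ immediately after $\mathsf{create}(t)$, and let $\phi(t)$ be its position. Extend this word by zeros for as long as $t$ is live. We show, by induction along the program, that the extended word has position $\phi(t)$ at all regular levels and that (V1)–(V3) hold.

Within a round, positions are preserved by Lemma 10. By (B), live tokens occupy distinct cells outside the frame.

*The instruction $\mathsf{put}(T,K)$.* Let $J$ cut out $T\cup(K^+\cap\Phi)$ immediately before the corresponding check. By Lemma 10, $J\cap\Phi=K^+\cap\Phi$. The hull of this set is $K^+$, so $J\supseteq K^+$.

Conversely, let $(x,\mu,y)\in J$. The first and last sides of $J$ contain 0, so $J$ contains the frame cells $(0,\mu,y)$ and $(x,\mu,0)$. Both lie in $K^+$, and hence so does $(x,\mu,y)$.

Thus $J=K^+$. Since $K^+\setminus\Phi=K$, the live tokens lying in $K$ are exactly those of $T$. This gives (V1) and (V2).

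*The instruction $\mathsf{test}(S)$.* The box that cuts out $S$ contains the hull of $\phi(S)$, and it contains no live token outside $S$. This gives (V3).

*The instruction $\mathsf{clear}(Z)$.* Suppose another round follows, and let $t$ be a surviving token with $\phi(t)=(x,\mu,y)$. Since $t$ lies in its home, $x,y\notin Z$.

At the start of the audit, take words with labels $(0,\mu,y)$ and $(x,\mu,0)$. The word chosen for $t$ reaches the same state as the first of these in $D_2,\dots,D_k$, and the same state as the second in $D_1$. Extend all three words by zeros to the start of the next round. These equalities of states persist, and the two frame labels are unchanged. By Lemma 10, the word for $t$ again has position $(x,\mu,y)$. ∎

Lemmas 8 and 11 prove Theorem 7.

### 5.5 Forbidding a Pair of Cells

Let $\Delta=\{8,\dots,p-1\}$, and define

$$U=\Delta\times M\times\Delta,\qquad G=\{5\}\times M\times\Delta,\qquad L=|U|=\theta_pN.$$

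Suppose that every live token has home $U$ or $G$. Let $t_1,t_2$ be live tokens, and let $e_i=(x_i,\mu_i,y_i)\in U\cup G$ for $i=1,2$. The routine $\mathsf{forbid}(t_1,e_1;t_2,e_2)$ consists of the following instructions, with fresh tokens on each call.

1. $\mathsf{put}(\{s\},\ \{1,2,3\}\times\{\mathbf0\}\times\{1,2,3\})$, and then $\mathsf{put}(\{d\},\ \{(3,\mathbf0,3)\})$.
2. $\mathsf{put}(P,\ \{4\}\times M\times\{4\})$, where $P$ has $|M|$ tokens.
3. For $i=1,2$:
   - $\mathsf{put}(\{a_i\},\ \{i\}\times M\times\{i\})$;
   - $\mathsf{put}(\{z_i\},\ \{x_i,4\}\times\{\mu_i\}\times\{i\})$;
   - $\mathsf{put}(\{z'_i\},\ \{i\}\times\{\mu_i\}\times\{y_i,4\})$.
4. $\mathsf{test}(\{s\}\cup P)$, $\mathsf{test}(\{t_1,a_1\})$ and $\mathsf{test}(\{t_2,a_2\})$.
5. $\mathsf{clear}(\{1,2,3,4\})$.

The last instruction kills exactly the tokens introduced by the routine. Each of the four tokens $z_i,z'_i$ has two possible cells. We call it *parked* if it lies in the one with an end coordinate equal to 4. Intuitively, $s$ forces one of the four to leave its parking cell, and that token certifies $\phi(t_i)\ne e_i$.

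**Lemma 12.** *Let $\phi$ place the previously live tokens in distinct cells of their homes. It can be extended so that (V1)–(V3) hold throughout the routine if and only if $\phi(t_1)\ne e_1$ or $\phi(t_2)\ne e_2$.*

*Proof.* Suppose that $\phi(t_i)=e_i$ for both $i$ and that an extension exists. The hull of $\phi(\{t_i,a_i\})$ contains $(x_i,\mu_i,i)$ and $(i,\mu_i,y_i)$. By (V3), all four tokens $z_i,z'_i$ are parked.

By (V1), the tokens of $P$ fill their home, and $\phi(s)=(x,\mathbf0,y)$ with $(x,y)\ne(3,3)$. The hull in the first test is therefore $\{x,4\}\times M\times\{y,4\}$. It contains $z'_x$ if $x\in\{1,2\}$, and it contains $z_y$ if $y\in\{1,2\}$. This contradicts (V3).

Conversely, write $\phi(t_i)=(\xi_i,\lambda_i,\eta_i)$, and choose $j$ with $\phi(t_j)\ne e_j$. Place $d$ in its only cell, fill the home of $P$, and place $a_i$ at $(i,\lambda_i,i)$. Park all the $z_i,z'_i$, with one exception.

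- If $(\xi_j,\lambda_j)\ne(x_j,\mu_j)$, place $z_j$ at $(x_j,\mu_j,j)$ and $s$ at $(3,\mathbf0,j)$.
- Otherwise $\eta_j\ne y_j$. Place $z'_j$ at $(j,\mu_j,y_j)$ and $s$ at $(j,\mathbf0,3)$.

The pairs of end coordinates are now as follows, where $*$ stands for a value that is at least 5.

| $s$ | $d$ | $P$ | $a_i$ | $z_i$ | $z'_i$ | older tokens |
|---|---|---|---|---|---|---|
| $(3,j)$ or $(j,3)$ | $(3,3)$ | $(4,4)$ | $(i,i)$ | $(4,i)$ or $(*,i)$ | $(i,4)$ or $(i,*)$ | $(*,*)$ |

Conditions (V1) and (V2) can be read off this table, since $s$ is introduced first.

In the first test, the hull has end coordinates in $\{3,4\}\times\{j,4\}$ in the first case, and in $\{j,4\}\times\{3,4\}$ in the second. The only token outside $\{s\}\cup P$ that could lie there is the one we did not park, and it does not.

The hull of $\phi(\{t_i,a_i\})$ has just two further cells, $(\xi_i,\lambda_i,i)$ and $(i,\lambda_i,\eta_i)$. Only the unparked token could occupy one of them, and only for $i=j$. The case distinction excludes this. Hence (V3) holds. ∎

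### 5.6 Main Development

Let $b=\lfloor\log L\rfloor$. We call $Lb$ the *capacity* of the pair $(k,p)$. The next lemma groups variables, as is usual in slightly superexponential lower bounds [8, 9]. It obtains injectivity by guessing multiplicities, as in [10].

**Lemma 13.** *Let $\psi$ be a CNF formula with at most $Lb$ variables and $\ell\ge1$ clauses, each having between 1 and $|G|$ literals. One can construct at most $4^L$ programs, each in time $(\ell N)^{O(1)}$, such that $\psi$ is satisfiable if and only if one of them has a valid placement.*

*Proof.* Add dummy variables and divide the variables into $L$ groups of size $b$. Let $Q$ be a set of $L$ tokens, one for each group. Fix linear orders on $U$ and on $\{0,1\}^b$. We construct one program for each nondecreasing map $\mathrm{val}:U\to\{0,1\}^b$. There are $\binom{L+2^b-1}{L}\le4^L$ such maps.

A bijection $\phi:Q\to U$ defines the truth assignment that gives group $q$ the value $\mathrm{val}(\phi(q))$. Every truth assignment arises from some $\mathrm{val}$ and some $\phi$, as one sees by sorting the groups by their values.

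The program starts with $\mathsf{put}(Q,U)$. For each clause, fix a surjection from $G$ onto its literals and append the following instructions.

1. $\mathsf{put}(\{h\},G)$, with a fresh token $h$.
2. For each $e\in G$, let $q$ be the group containing the variable of the literal assigned to $e$. For each $e'\in U$ such that $\mathrm{val}(e')$ falsifies this literal, call $\mathsf{forbid}(h,e;q,e')$.
3. $\mathsf{clear}(\{5\})$, which kills only $h$.

There are at most $\ell N^2$ calls of the routine. By Lemma 12, a valid placement exists exactly when there is a bijection $\phi:Q\to U$ and, for each clause, a cell $\phi(h)\in G$ whose literal is true under the assignment defined by $\phi$. This says that the assignment satisfies $\psi$. ∎

*Proof of Theorem 2.* Fix $k\ge2$ and let $p$ grow, or fix $p\ge9$ and let $k$ grow. In both cases the capacity and $|G|$ tend to infinity. After finitely many terms, the ratio of consecutive capacities is at most a constant $\rho$ that depends only on the fixed parameter. Moreover $N\le81L$, so $\log N\le b+8$.

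*Items 1 and 2.* An algorithm as in Item 2 runs in time $N^{(1-\gamma)L}|D|^{O(1)}$ for some constant $\gamma\in(0,1)$, because $L=\theta_pN\le N$. The same is true in Item 1 for all large $p$, because $\theta_p\to1$.

Let $c$ be any constant, and consider a $c$-CNF formula with $\nu$ variables, where $\nu$ is large. We may assume that it has $\nu^{O(c)}$ clauses. Choose the largest capacity $\nu'=Lb\le\nu$. Then $\nu'\ge\nu/\rho$ and $|G|\ge c$.

Try all assignments to $\nu-\nu'$ of the variables. Each remaining formula is either trivial or can be decided using Lemma 13, Theorem 7 and the assumed algorithm. The total time is

$$2^{\nu-\nu'}\cdot4^L\cdot2^{(1-\gamma)L(b+8)}\cdot\nu^{O(c)}\le2^{(1-\gamma/\rho+o(1))\nu}.$$

Since $\gamma/\rho$ does not depend on $c$, this contradicts SETH.

*Item 3.* Given a 3-CNF formula, choose the smallest capacity that is at least $\nu$. Then $L=o(\nu)$ and $N\log N=O(\nu)$. The assumed algorithm decides the formula in time $4^LN^{o(N)}\nu^{O(1)}=2^{o(\nu)}$, contradicting ETH.

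*FunctionalDecomposition.* ConjunctiveDecomposition is the case in which $C$ is a conjunction and $\mathcal A=\mathcal A(p)$. Since $p\le\sqrt N$, equation (1) gives $|\mathcal A|^{O(k)}=N^{o(N)}$. This factor, which also bounds the time to construct $\mathcal A$, does not affect any of the three items. ∎

## 6 Applications

We now improve both applications given in [1].

### 6.1 Generalized Juntas

In GeneralizedJunta the circuit is not given. The question is whether some circuit with $k$ inputs and at most $m$ gates makes the instance of FunctionalDecomposition positive. In terms of $k$ and $p$, the bound in [1] is $2^{p^{2^{O(2^k/k)}}}|\mathcal A|^k|D|$.

**Corollary 14.** *GeneralizedJunta can be solved in time $2^{O(N)}N^N|\mathcal A|^k|D|$.*

*Proof.* Every function of $k$ bits has a circuit with $O(2^k/k)$ gates [18], so we may assume $m=O(2^k/k)$. There are then $2^{O(m\log m)}=2^{O(2^k)}\le2^{O(N)}$ circuits. Apply Theorem 1 to each of them. ∎

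### 6.2 OBDD Factorization

This problem asks whether an OBDD of width at most $w$ is a conjunction of $k$ OBDDs of width at most $w-1$. The bound in [1] is $2^{w^{O(2^k)}}|D|$.

**Corollary 15.** *For $k\ge2$ and $w\ge3$, OBDD factorization can be solved in time $2^{w^k+O(kw^2)}|D|$, and hence in time $2^{O(w^k)}|D|$.*

*Proof.* Apply the second bound of Theorem 1 with $p=w-1$ and $\mathcal A=\mathcal A(p)$, and use (1). The last claim follows from $kw^2\le2w^k$. ∎

## 7 Conclusion and Related Work

For every fixed $k\ge2$, the optimal dependence of functional decomposition on $N=p^k$ is $N^{(1+o(1))N}$, assuming SETH. For functional reconfiguration, the optimal dependence on $m$ and $w$ is $2^{\Theta(mw^2)}$, assuming ETH.

The problems, and the idea of guessing the factors layer by layer, are due to [1], which builds on [2]. Our profiles are a layered version of the classical description of a parallel decomposition by a map from the product of the factors to the target [4]. Doubly exponential ETH lower bounds are known for covering problems such as Edge Clique Cover [11]. Bounds of the form $n^{\Omega(n)}$ appear in [8, 9, 10]. The new ingredient here is Theorem 7, in which the target function forces unrestricted factors to share a coordinate system and to keep a placement intact.

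The related primality problem asks whether a deterministic finite automaton is an intersection of any number of smaller ones [13]. It has been studied for permutation automata [14], and it is NL-complete for finite languages [15]. The general problem was shown to be NP-hard in [16] and EXPSPACE-complete in [17]. These results concern the total number of states, whereas ours concern a prescribed number of factors of prescribed width.

Three questions remain open. For fixed $p\ge9$, our bounds leave the constant in the exponent between $\theta_p$ and 1. Theorem 2 does not cover fixed $p\le8$. Finally, our hard targets are much wider than their factors, so we do not know whether Corollary 15 is optimal.

## A Omitted Proofs

### A.1 Proof of Proposition 3

Take a $c$-CNF formula with $\nu$ variables and $\ell$ clauses. Divide its variables into $k$ blocks of size at most $\lceil\nu/k\rceil$. Let $n=k+\ell$, let $f_D=x_1\wedge\dots\wedge x_n$, and let $C$ be a conjunction.

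For each block $j$ and each assignment to that block, form the conjunction of $x_j$ with all $x_{k+i}$ such that the assignment satisfies clause $i$. This function has an OBDD of width at most 2. A disjoint union of paths gives an automaton $\mathcal A$ of size $O(kn2^{\lceil\nu/k\rceil})$ that accepts exactly these OBDDs.

The conjunction of $k$ such functions equals $f_D$ exactly when they come from different blocks and their assignments together satisfy every clause. The assumed algorithm would therefore solve $c$-SAT in time $2^{(1-\varepsilon/k)\nu}\nu^{O(c)}$ for every $c$, where we may take $\varepsilon\le1$. This contradicts SETH. ∎

### A.2 Proof of the Lower Bound in Theorem 4

Take a 3-CNF formula with $\nu$ variables and $O(\nu^3)$ clauses. Choose either $s=1$ and $t=\lceil\sqrt\nu\rceil$, or $s=\lceil\sqrt\nu\rceil$ and $t=1$. Give each variable a distinct *address* $(i,a,j,b)\in[s]\times[t]\times[s]\times[t]$. Let

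$$k=2s,\qquad p=2t+3,\qquad w=2t+4,\qquad C=\bigvee_{i,j\in[s]}(x_i\wedge x_{s+j}).$$

Then $m=2s^2+2s-1$, so $mw^2=O(\nu)$. The first choice of $s,t$ gives $m=3$, and the second gives $w=6$. We call the first $s$ inputs of $C$ and the last $s$ inputs its two *sides*.

**The class.** Each admissible machine has one of the *roles* $\mathsf L_1,\dots,\mathsf L_s,\mathsf R_1,\dots,\mathsf R_s$. Its states are $\mathit{start}$, the accepting state $\mathit{yes}$, a state $\mathit{no}$, and the pairs in $[t]\times\{0,1\}$. Letter 0 is always the identity. Letter 1 sends every state to $\mathit{no}$, apart from the exceptions listed below. The steps are as follows, in this order.

1. There is one step for each role. Machines of that role send $\mathit{start}$ to $\mathit{yes}$.
2. There is one step for each $(i,j)\in[s]^2$. Machines of role $\mathsf L_i$ or $\mathsf R_j$ send $\mathit{start}$ to $\mathit{yes}$.
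3. There is one step for each variable, with address $(i,a,j,b)$. A machine of role $\mathsf L_i$ chooses a truth value $\beta$ and sends $\mathit{start}$ to $(a,\beta)$. A machine of role $\mathsf R_j$ sends $\mathit{start}$ to $(b,0)$.
4. For each clause, a machine of role $\mathsf L_i$ *claims* an arbitrary subset of those literals whose address begins with $i$. The clause contributes the following steps.
   - In the *clause step*, $\mathit{start}$ is sent to $\mathit{yes}$ by every machine with a role $\mathsf R_j$, and by every machine that claims a literal of the clause.
   - There is one step for each literal, with address $(i,a,j,b)$. A machine of role $\mathsf R_j$ sends $(b,0)$ to $\mathit{yes}$. A machine that claims the literal sends $(a,\beta)$ to $\mathit{yes}$, where $\beta$ is the value that falsifies the literal.

An automaton $\mathcal A$ accepting the resulting OBDDs needs to remember the role, the step number, the current claims and the set of reachable states. It can be built with size $2^p\nu^{O(1)}$. Hence $|\mathcal A|^{O(k)}=2^{O(\sqrt\nu\log\nu)}$.

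**The target.** The OBDD $D$ accepts exactly the words that have a single 1, placed at a step of type 2 or at a clause step. It has width at most 3 and size $\nu^{O(1)}$.

**Correctness.** Suppose a decomposition exists. The target rejects a single 1 at a step of type 1, so no role occurs on both sides of $C$. The steps of type 2 then force $\mathsf L_i$ and $\mathsf R_j$ to occur on opposite sides, for all $i,j$. There are $2s$ roles and $2s$ inputs. So every role occurs exactly once, with all the $\mathsf L_i$ on one side.

The choices made in the steps of type 3 now define a truth assignment. Each clause step forces some literal of its clause to be claimed. Suppose a claimed literal with address $(i,a,j,b)$ were false. Then $\mathsf L_i$ and $\mathsf R_j$ would both accept the word with ones at the step of its variable and at the step of the literal. The target rejects this word. Hence the assignment satisfies the formula.

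Conversely, given a satisfying assignment, put the $\mathsf L_i$ on one side and the $\mathsf R_j$ on the other. Let each $\mathsf L_i$ choose the given values and claim exactly its true literals.

Every word accepted by one of these machines has one or two ones. If $\mathsf L_i$ and $\mathsf R_j$ both accept a word with two ones, then these lie at a variable step and at a literal step with the same address, and the literal is both claimed and false. This is impossible. The words with a single 1 that both accept correspond to the step $(i,j)$ of type 2 and to the clauses in which $\mathsf L_i$ claims a literal. Hence $C$ computes $f_D$.

Every non-input gate accepts only words with a single 1, so its function has width at most 3. The inputs have width at most $p<w$. Thus the reconfiguration width is at most $w$.

An algorithm with running time $2^{o(mw^2)}|\mathcal A|^{O(k)}|D|^{O(1)}$ would therefore solve 3-SAT in time $2^{o(\nu)}$, contradicting ETH. ∎
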